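# The Minimal Order of Structured Realizations for Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many interpolation conditions can be met by a transfer function $C(\sum_{k=1}^K h_k(s)A_k)^{-1}B$ with prescribed functions $h_k$ and complex $n\times n$ matrices $A_k$. Suppose that two of the ratios $h_k/h_1$ are algebraically independent, as for systems with a state delay. For almost all interpolation points, generic scalar data with $N$ conditions have a realization of order $n$ if and only if $N\le (K-2)n^2+2n$. The construction of Schulze, Unger, Beattie, and Gugercin matches $Kn$ conditions. For $m$ inputs and $p$ outputs, the count $(K-2)n^2+(m+p)n$ gives the generic minimal order up to a constant depending on $m$, $p$, and the multiplicities. It gives this order exactly for large two-sided tangential data sets without derivatives. We also obtain bounds that hold for arbitrary interpolation values.

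**AMS subject classification:** 93B15, 93B20, 30E05, 14M12

## 1 Introduction

Many dynamical systems are accessible only through samples of their frequency response. A model built from such samples should be small, and it should reflect the mechanisms known to act in the system, for instance transport delays. The Loewner framework [13] produces small rational models from data. Interpolatory projection [3] retains more general structures, but needs the system matrices.

Schulze, Unger, Beattie, and Gugercin [17] combined the two features. For a structure described by $K$ scalar functions, they construct, under regularity assumptions, a realization of order $n$ that interpolates at $Kn$ points. A variant matches derivatives in place of some of the points. The order is thus proportional to the amount of data. It can be much smaller.

**Example 1.1.** Suppose that a single-input/single-output (SISO) system with an internal delay is sampled at the 120 frequencies $s_j=\imath(j-59.5)/10$, $j=0,\dots,119$. We seek an interpolant
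$$\widetilde H(s)=c^T(sA_1+A_2+\mathrm e^{-s}A_3)^{-1}b .$$
The construction in [17] has order 40. We will see that generic samples have minimal order exactly 10. The smallest order that suffices for all samples is exactly 15. These two statements allow complex matrices. For conjugate symmetric samples, one linear system yields a real interpolant of order 20. ○

Our main result, Theorem 3.5, concerns structures in which two ratios of the prescribed functions are algebraically independent. It holds for almost all interpolation points and directions, generic values, and complex matrices. It compares the minimal order for $N$ scalar conditions with the least $n$ such that
$$N\le (K-2)n^2+(m+p)n .$$
The two numbers agree for SISO data with arbitrary multiplicities. They also agree for large tangential data sets without derivatives that have enough left and right points. In all other cases their difference is bounded in terms of $m$, $p$, and the largest multiplicity.

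We further show, for SISO systems, that the independence assumption is necessary for quadratic growth. If three ratios are algebraically independent, then at almost all simple points two additional states suffice for arbitrary values.

Section 2 fixes the setting and discusses earlier work. Section 3 contains the results and their proofs, and Section 4 applies them to examples.

## 2 Problem Setting

Let $h_1,\dots,h_K$, $K\ge3$, be linearly independent meromorphic functions on a connected open set $\Omega\subseteq\mathbb C$. A *realization of order $n$* has the form
$$\widetilde H(s)=C\,\mathcal K(s)^{-1}B,\qquad \mathcal K(s)=\sum_{k=1}^K h_k(s)A_k, \tag{2.1}$$
with $A_k\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, and $C\in\mathbb C^{p\times n}$. This class depends only on the span of the $h_k$.

Let $t$ be the transcendence degree of $\mathbb C(h_2/h_1,\dots,h_K/h_1)$ over $\mathbb C$. Equivalently, $t$ is the dimension of the Zariski closure $\overline X\subseteq\mathbb P^{K-1}$ of the image of $h=(h_1,\dots,h_K)$. The variety $\overline X$ is irreducible, since the meromorphic functions on $\Omega$ form a field, and it lies in no hyperplane. Table 2.1 lists some examples.

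**Table 2.1.** Structures and their transcendence degrees (delays are positive and distinct).

| structure | functions $h_k$ | $t$ |
|---|---|---|
| second-order | $s^2,\ s,\ 1$ | 1 |
| state delay | $s,\ 1,\ \mathrm e^{-\tau s}$ | 2 |
| neutral delay | $s,\ 1,\ s\mathrm e^{-\tau s}$ | 2 |
| two state delays | $s,\ 1,\ \mathrm e^{-\tau_1s},\ \mathrm e^{-\tau_2s}$ | 2 if $\tau_1/\tau_2\in\mathbb Q$, otherwise 3 |

The count $Kn$ of [17] is also used in the time-domain extension [8]. Scarciotti and Astolfi [16] use delay terms to match additional moments, and barycentric forms for second-order systems are developed in [9]. The work closest to our question is that of Goyal, Peherstorfer, and Benner [10]. They observe that the realizations of [17] need not be minimal, express minimality as a rank minimization problem, and solve a relaxation numerically. To our knowledge, the generic value of the minimal order has not been determined for $t\ge2$.

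A second line of work represents multivariate polynomials and rational functions by small matrices. Boralevi et al. [5, Proposition 5.2] and Antoulas, Gosea, and Poussot-Vassal [2] attach one group of variables to the rows of a coefficient matrix and another to its columns. This device already leads to square-root growth of the size, and Theorem 3.2(ii) below is an adaptation of it. Our additional observation is that, for generic data, the two groups can share the same states. This halves the order and meets the lower bound.

The data consist of left points $\mu_i$ with directions $\ell_i\in\mathbb C^p$ and multiplicities $\nu_i$, and right points $\sigma_i$ with directions $r_i\in\mathbb C^m$ and multiplicities $\nu_i'$. All points are distinct, and $h$ is holomorphic and nonzero at each of them. A point of multiplicity one is called *simple*. For SISO systems we take all directions equal to one. A realization *matches* the data if $\mathcal K$ is nonsingular at all points and
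$$\ell_i^T\widetilde H^{(j)}(\mu_i)=f_{ij}^T\quad(0\le j<\nu_i),\qquad \widetilde H^{(j)}(\sigma_i)r_i=g_{ij}\quad(0\le j<\nu_i'). \tag{2.2}$$
With $N_L=\sum\nu_i$ and $N_R=\sum\nu_i'$, these are
$$N=mN_L+pN_R$$
scalar conditions. We write them as $\Phi(\widetilde H)=y$, where $\Phi$ is linear and $y\in\mathbb C^N$ collects the *values*.

A statement holds for *generic values* if it holds outside the zero set of a nonzero polynomial in $y$. The phrase *almost all* refers to Lebesgue measure. We denote by $n_{\rm gen}$ the smallest order at which generic values can be matched. The set of values matched at a given order is the image of a rational map, so it is constructible by Chevalley's theorem. It therefore either contains the generic values or lies in a hypersurface. Hence $n_{\rm gen}$ is the minimal order for generic $y$.

Our goal is to compare $n_{\rm gen}$ with
$$n_*=\min\{n\ge1: D(n)\ge N\},\qquad D(n)=\kappa n^2+(m+p)n,\qquad \kappa=K-2 .$$

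## 3 Structured Realizations of Minimal Order

### 3.1 Counting Degrees of Freedom

In [17, Section 3.2] it is noted that $\kappa n^2$ degrees of freedom remain after interpolation at $n$ left and $n$ right points. They are then spent on $\kappa n$ further points. A similar count limits every construction.

**Proposition 3.1.** *For every choice of points and directions, $n_{\rm gen}\ge n_*$.*

*Proof.* Among the realizations of order $n$ that are nonsingular at the points, consider those for which $A_1$ is invertible and $(A_1^{-1}A_2,A_1^{-1}Be_1)$ is controllable. They form a dense open set. Without changing the transfer function, each can be transformed so that $A_1=I$, $Be_1=e_1$, and $A_2$ is a companion matrix. This form has
$$n+\kappa n^2+(m-1)n+pn=D(n)$$
free entries. By continuity, all values matched at order $n$ lie in an algebraic set of dimension at most $D(n)$. ∎

### 3.2 A Linear Condition for Interpolation

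We now give a sufficient condition for (2.2) that involves only a linear space of functions. Choose a basis $g_1,\dots,g_K$ of $\operatorname{span}\{h_k\}$ such that $g_1$ vanishes at none of the points. Put
$$u_k=g_k/g_1,\qquad u=u_2,\qquad z=u_3,\qquad \mathcal E=\operatorname{span}\{1,u_2,\dots,u_K\},$$
and, for $a,b\ge1$,
$$\mathcal P_{a,b}=\operatorname{span}\{z^iu^jf:\ 0\le i<a,\ 0\le j<b,\ f\in\mathcal E\}.$$

Let $n\ge\max(m,p)$, and let $J$ be the $n\times n$ matrix with ones on the subdiagonal and zeros elsewhere. Set
$$L=J^m,\qquad U=(J^T)^p,\qquad B_0=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad C_0=\begin{bmatrix}I_p&0\end{bmatrix},$$
$$V=(I-uL)^{-1}B_0,\qquad W=C_0(I-zU)^{-1}.$$
Row $\alpha$ of $W$ is $\sum_{i<a_\alpha}z^ie_{\alpha+ip}^T$, and column $\beta$ of $V$ is $\sum_{j<b_\beta}u^je_{\beta+jm}$. Here $a_\alpha$ counts the indices in $\{1,\dots,n\}$ congruent to $\alpha$ modulo $p$, and $b_\beta$ counts those congruent to $\beta$ modulo $m$. Different entries of a product $W\Lambda V$ involve disjoint sets of entries of $\Lambda$. Therefore
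$$\mathcal T_n:=\{W\Lambda V:\Lambda\in\mathcal E^{n\times n}\}=\{F: F_{\alpha\beta}\in\mathcal P_{a_\alpha,b_\beta}\text{ for all }\alpha,\beta\}.$$

**Theorem 3.2.** *Suppose that*
$$\Phi(\mathcal T_n)=\mathbb C^N. \tag{3.1}$$

*(i) Generic values are matched by a realization of order $n$.*

*(ii) For every $y$, the linear system $\Phi(g_1^{-1}W\Lambda V)=y$ has a solution $\Lambda\in\mathcal E^{n\times n}$. The realization of order $2n$ given by*
$$\mathcal K=g_1\begin{bmatrix}I-zU&-\Lambda\\0&I-uL\end{bmatrix},\qquad B=\begin{bmatrix}0\\B_0\end{bmatrix},\qquad C=\begin{bmatrix}C_0&0\end{bmatrix} \tag{3.2}$$
*matches $y$ and satisfies $\det\mathcal K=g_1^{2n}$.*

*Proof.* By the Leibniz rule, the maps $F\mapsto\Phi(F)$ and $F\mapsto\Phi(g_1^{-1}F)$ have the same kernel on $\mathcal T_n$. Hence $\Lambda\mapsto\Phi(g_1^{-1}W\Lambda V)$ is onto. The transfer function of (3.2) is $g_1^{-1}W\Lambda V$, and $L$ and $U$ are nilpotent. This proves (ii).

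For (i), let $\varepsilon>0$ and $\Delta=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. Consider the realization of order $n$ with
$$\mathcal K_\varepsilon=g_1(I-uL-\varepsilon^pzU),\qquad B=B_0,\qquad C=C_0\Delta .$$
It is nonsingular at the points for small $\varepsilon$. From $\Delta J\Delta^{-1}=\varepsilon J$ and $\Delta J^T\Delta^{-1}=\varepsilon^{-1}J^T$ we get
$$\Delta\mathcal K_\varepsilon\Delta^{-1}=g_1(I-\varepsilon^muL-zU).$$
For $\Lambda\in\mathcal E^{n\times n}$ and $\theta\in\mathbb C$, the matrix function $\mathcal K_\varepsilon-\theta g_1\Delta^{-1}\Lambda$ has the structure (2.1). The derivative of the corresponding transfer function at $\theta=0$ is
$$g_1^{-1}\,C_0(I-\varepsilon^muL-zU)^{-1}\,\Lambda\,(I-uL-\varepsilon^pzU)^{-1}B_0. \tag{3.3}$$

As $\varepsilon\to0$, this converges to $g_1^{-1}W\Lambda V$, uniformly near each interpolation point. Surjectivity of a linear map is an open condition. Thus, for small $\varepsilon>0$, the images under $\Phi$ of the functions (3.3) fill $\mathbb C^N$.

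Fix such an $\varepsilon$. The map from realizations of order $n$ to values has a surjective differential at the chosen realization, so its image has an interior point. Being constructible, the image contains the generic values. ∎

### 3.3 Minimal Order: The Case $t\ge2$

#### 3.3.1 Choice of a Basis

To use Theorem 3.2 we need a basis for which $\mathcal T_n$ is as large as possible.

**Lemma 3.3.** *Let $1\le\delta\le t$. There is a basis $g_1,\dots,g_K$, consisting of real linear combinations of the $h_k$, with the following property. If polynomials $P_1,P_{\delta+2},\dots,P_K$ in $\delta$ variables satisfy*
$$P_1(u_2,\dots,u_{\delta+1})+\sum_{k=\delta+2}^K u_k\,P_k(u_2,\dots,u_{\delta+1})=0, \tag{3.4}$$
*then they are all zero.*

*Proof.* If an irreducible projective variety of positive dimension lies in no hyperplane, then its general hyperplane section spans that hyperplane. The section is irreducible if the variety has dimension at least two [12, Proposition 18.10]. We apply this $\delta$ times, together with Bertini's theorem. The result is a linear space $\Pi$ of codimension $\delta$ that is spanned by $K-\delta$ smooth points of $\overline X$ at which $\Pi$ meets $\overline X$ transversally. Real hyperplanes are Zariski dense, so we may take $\Pi$ real.

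Choose real linear coordinates $\xi_1,\dots,\xi_K$ such that $\Pi=\{\xi_2=\dots=\xi_{\delta+1}=0\}$ and $\xi_1\ne0$ at the chosen points. Put $g_k=\xi_k(h)$. Let $X$ be the affine part $\xi_1\ne0$ of $\overline X$, with coordinates $u_k=\xi_k/\xi_1$.

By transversality, the projection $(u_2,\dots,u_{\delta+1}):X\to\mathbb C^\delta$ has holomorphic local sections $\phi_1,\dots,\phi_{K-\delta}$ through the chosen points, defined near $0$. The $K-\delta$ vectors $(1,u_{\delta+2},\dots,u_K)(\phi_i(\zeta))$ are linearly independent for $\zeta=0$, and hence for all small $\zeta$. A relation (3.4) holds on all of $X$ by Zariski density. Evaluating it at the points $\phi_i(\zeta)$ shows that every $P_k$ vanishes near $0$. ∎

For the rest of Section 3.3 we fix this basis with $\delta=2$, the variety $X$, and one local section $\phi$. The space $\mathcal P_{a,b}$ then has a basis consisting of

- the functions $z^iu^j$ with $i\le a$, $j\le b$, and $(i,j)\ne(a,b)$;
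- the functions $u_kz^iu^j$ with $k\ge4$, $i<a$, and $j<b$.

Since $\sum a_\alpha=\sum b_\beta=n$, we obtain
$$d_{\alpha\beta}:=\dim\mathcal P_{a_\alpha,b_\beta}=\kappa a_\alpha b_\beta+a_\alpha+b_\beta,\qquad \dim\mathcal T_n=D(n). \tag{3.5}$$

#### 3.3.2 Distributing the Conditions

Suppose that all directions are standard unit vectors. Let $\lambda_\alpha$ be the total multiplicity of the left points with direction $e_\alpha$, and $\rho_\beta$ that of the right points with direction $e_\beta$. The conditions then decouple, and entry $(\alpha,\beta)$ receives $\lambda_\alpha+\rho_\beta$ of them.

The dimensions (3.5) are in general not of this additive form. To use all of $\mathcal T_n$ we must move single conditions from one entry to another. We do so by letting points collide on $X$. Specialization of points is a standard technique in multivariate interpolation, cf. [1].

We regard $F\in\mathcal T_n$ as a polynomial matrix on $X$ and write $f=F\circ\phi$. This is a function of two variables, with partial derivatives $\partial_1f$ and $\partial_2f$.

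**Lemma 3.4.** *Fix a point $\zeta$ in the domain of $\phi$, a row $\alpha_0$, and columns $\beta\ne\beta'$. Put $\zeta_1=\zeta+(\varepsilon^2,0)$, $\zeta_2=\zeta+(2\varepsilon^2,0)$, and $\zeta_3=\zeta+(0,\varepsilon^2)$. Consider the $p$ left and two right conditions*
$$\begin{aligned}e_{\alpha_0}^Tf(\zeta_2)&=0,&\qquad e_\alpha^Tf(\zeta_3)&=0\quad(\alpha\ne\alpha_0),\\ f(\zeta_1)e_\beta&=0,& f(\zeta)(e_\beta+\varepsilon e_{\beta'})&=0.\end{aligned} \tag{3.6}$$
*Suppose that $F^\varepsilon\in\mathcal T_n$ satisfies (3.6) and converges to $F$ along a sequence $\varepsilon\to0$. Then*
$$\begin{aligned}f(\zeta)&=0,&\qquad \partial_1f_{\alpha\beta}(\zeta)&=0\quad(\text{all }\alpha),\\ \partial_1f_{\alpha_0\beta'}(\zeta)&=0,& \partial_2f_{\alpha\beta}(\zeta)&=0\quad(\alpha\ne\alpha_0).\end{aligned} \tag{3.7}$$

*Proof.* The first and second derivatives of $f^\varepsilon$ are bounded near $\zeta$, uniformly in $\varepsilon$. The left conditions give $f^\varepsilon(\zeta)=O(\varepsilon^2)$. The last condition then gives $f^\varepsilon_{\alpha\beta}(\zeta)=O(\varepsilon^3)$ for all $\alpha$. Difference quotients with the zeros at $\zeta_1$ and $\zeta_3$ show that $\partial_1f^\varepsilon_{\alpha\beta}(\zeta)=O(\varepsilon)$ for all $\alpha$, and that $\partial_2f^\varepsilon_{\alpha\beta}(\zeta)=O(\varepsilon)$ for $\alpha\neq\alpha_0$.

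Entry $(\alpha_0,\beta)$ vanishes at $\zeta_1$ and $\zeta_2$. Its value at $\zeta$ therefore equals its second difference over $\zeta,\zeta_1,\zeta_2$, which is $O(\varepsilon^4)$. The last condition now gives $f^\varepsilon_{\alpha_0\beta'}(\zeta)=O(\varepsilon^3)$. This entry vanishes at $\zeta_2$, so $\partial_1f^\varepsilon_{\alpha_0\beta'}(\zeta)=O(\varepsilon)$. ∎

Compare (3.7) with one left condition for each direction $e_\alpha$ and two right conditions with direction $e_\beta$. Both systems consist of $mp+2p$ equations on single entries. In (3.7), entry $(\alpha_0,\beta)$ has one equation fewer, entry $(\alpha_0,\beta')$ has one more, and all other counts agree. We call this replacement an *exchange* with center $\zeta$. Transposition gives an exchange within a column. Each exchange uses at most two conditions of any given side and direction.

We can now prove the main result.

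**Theorem 3.5.** *Let $t\ge2$. Fix the numbers of left and right points and their multiplicities, and let $\nu$ be the largest multiplicity. The following statements hold for almost all points and directions.*

*(i) If $m=p=1$, then $n_{\rm gen}=n_*$.*

*(ii) For all $m$ and $p$, we have $n_*\le n_{\rm gen}\le n_*+(\nu+1)\max(m,p)$.*

*(iii) If $\nu=1$, $n_*\ge4Km^2p$, $N_L\ge Kpn_*$, and $N_R\ge Kmn_*$, then $n_{\rm gen}=n_*$.*

*In each case (3.1) holds with $n$ equal to the stated upper bound. In particular, all values are matched by (3.2) at twice that order.*

*Proof.* By Proposition 3.1 and Theorem 3.2 it remains to verify (3.1). Let $\Omega'$ be $\Omega$ without the poles of the $h_k$ and the zeros of $g_1$. This set is connected. The $N\times N$ minors of $\Phi|_{\mathcal T_n}$ are holomorphic in the points, taken from $\Omega'$, and in the directions. It suffices to show that one minor does not vanish identically.

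*Parts (i) and (ii).* Suppose that unit directions have been assigned with $\lambda_\alpha+\rho_\beta\le d_{\alpha\beta}$ for all $\alpha,\beta$. Choose the points one at a time, and let $j$ be the multiplicity of the next point. In each entry affected by it, the functions satisfying the earlier homogeneous conditions form a space of dimension at least $j$. The Wronskian of $j$ independent members has only isolated zeros. We choose the point away from these zeros. The new conditions are then independent of each other and of the earlier ones, and at the end (3.1) holds.

For $m=p=1$ the required inequality is $N\le D(n)$, which proves (i).

In general, give each point in turn the unit direction with the smallest current total on its side. Then $\lambda_\alpha\le N_L/p+\nu$ and $\rho_\beta\le N_R/m+\nu$. For $n=n_*+(\nu+1)\max(m,p)$ we have $a_\alpha\ge n_*/p+\nu$ and $b_\beta\ge n_*/m+\nu$. Hence
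$$d_{\alpha\beta}\ge\frac{D(n_*)}{mp}+2\nu\ge\frac{N_L}p+\frac{N_R}m+2\nu\ge\lambda_\alpha+\rho_\beta,$$
which proves (ii).

*Part (iii).* Let $n=n_*$. Since no derivatives occur, the minors are polynomials in the directions and in the images of the points in $X$. The image of $\Omega'$ is Zariski dense in $X$. It therefore suffices to find $N_L$ left and $N_R$ right conditions at arbitrary points of $X$, not necessarily distinct, whose $N$ equations are independent on $\mathcal T_n$. We proceed in three steps.

First we distribute unit directions almost correctly. Write $a=\lfloor n/p\rfloor$, $b=\lfloor n/m\rfloor$, $a_\alpha=a+a_\alpha'$, and $b_\beta=b+b_\beta'$, where $a_\alpha',b_\beta'\in\{0,1\}$. Choose integers
$$\lambda_\alpha=(\kappa b+1)a_\alpha'+\lambda_\alpha',\qquad \rho_\beta=(\kappa a+1)b_\beta'+\rho_\beta'$$
with sums $N_L$ and $N_R$, such that the $\lambda_\alpha'$ differ from each other by at most one, and likewise the $\rho_\beta'$. By (3.5),
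$$d_{\alpha\beta}-\lambda_\alpha-\rho_\beta=(\kappa ab+a+b)+\kappa a_\alpha'b_\beta'-\lambda_\alpha'-\rho_\beta' .$$
These $mp$ numbers differ from each other by at most $\kappa+2=K$, and their sum is $D(n)-N\ge0$. Thus each entry has at most $K$ surplus conditions, and the entries without surplus have room for all of them.

Second, we move the surplus. One condition can be moved between any two entries by at most one exchange within a row and one within a column. At most $G=2Kmp$ exchanges therefore leave every entry with at most $d_{\alpha\beta}$ equations. The hypotheses give $n\ge b\ge2G$, $a\geq1$, and
$$\lambda_\alpha\ge\lambda_\alpha'\ge N_L/p-(\kappa b+1)-1\ge2n-2\ge2G .$$
Likewise $\rho_\beta\ge2G$. So there are enough conditions of each direction for all exchanges.

Give the exchanges centers with distinct first coordinates. Every space $\mathcal P_{a_\alpha,b_\beta}$ contains all $P_0(u)+zP_1(u)$ with $\deg P_0,\deg P_1<2G$. By univariate Hermite interpolation, the values and first partial derivatives of these functions at the centers can be prescribed freely. The equations (3.7) of all exchanges are therefore independent.

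Now place the remaining conditions, with their unit directions, one at a time. At each stage, every affected entry still contains a nonzero function satisfying all earlier equations. Since $X$ is irreducible, we can choose a point at which none of these finitely many functions vanishes. We end with $N$ independent equations.

Third, we replace each system (3.7) by the corresponding system (3.6). This gives exactly $N_L$ left and $N_R$ right conditions. Suppose that they were dependent along a sequence $\varepsilon\to0$. They would then have $D(n)-N+1$ orthonormal solutions, with respect to a fixed inner product on $\mathcal T_n$. A subsequence of these solutions converges. By Lemma 3.4 the limits solve the $N$ independent equations above, which is impossible. ∎

The data sets in [17, Section 3.4.1] have $N_L=Q_{\mathcal F}n_0$ and $N_R=Q_{\mathcal G}n_0$. Here $Q_{\mathcal F},Q_{\mathcal G}\ge1$, $Q_{\mathcal F}+Q_{\mathcal G}=K$, and $n_0$ is the order obtained there. Since $n_*=O(\sqrt{n_0})$, part (iii) applies to this format for all sufficiently large $n_0$.

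**Remark 3.6.** Some hypothesis is needed in (iii). For $K=3$, $m=1$, $p=2$, and two simple right points, we have $N=4=D(1)$. However, the values of a realization of order one are parallel vectors. ◇

**Remark 3.7.** Suppose that $\Omega$ is symmetric about the real axis, that $h_k(\bar s)=\overline{h_k(s)}$, and that the data are closed under conjugation. Taking the real parts of the coefficient matrices of a solution $\Lambda$ gives another solution, so (3.2) can be chosen real. Theorem 3.5 also holds for almost all configurations of points and directions that are closed under conjugation. Indeed, these are the real points in suitable linear coordinates, and a nonzero holomorphic function vanishes only on a null set of real points. ◇

### 3.4 Minimal Order: The Case $t=1$

Quadratic growth requires $t\ge2$. Let $\mathcal H_j$ denote the span of all products of $j$ of the functions $h_k$, with repetitions allowed. By Cramer's rule, a SISO realization of order $n$ satisfies
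$$\widetilde H=P/Q,\qquad P\in\mathcal H_{n-1},\qquad Q=\det\mathcal K\in\mathcal H_n. \tag{3.8}$$

**Proposition 3.8.** *Let $m=p=1$ and $t=1$, and let $d$ be the degree of the curve $\overline X$. Let $c(n)$ be the largest number of simple points at which generic values can be matched at order $n$. Then $c(n)=2dn+O(1)$. If $K=3$, then*
$$c(n)=n^2+2n-\max(n-d+1,0)^2 .$$

*Proof.* A space of functions of dimension $N$ interpolates arbitrary values at $N$ suitable points. Thus Theorem 3.2 and (3.8) give, for any basis $g_k$,
$$\dim\mathcal P_{n,n}\le c(n)\le\dim\mathcal H_{n-1}+\dim\mathcal H_n-1 .$$
The Hilbert function of the curve is $\dim\mathcal H_j=dj+O(1)$, so the right-hand side is $2dn+O(1)$.

Choose coordinates such that $\xi_1=0$ meets $\overline X$ in $d$ distinct points, at which $\xi_2\xi_3\ne0$ and $\xi_3/\xi_2$ takes distinct values. Put $g_k=\xi_k(h)$. The leading form of any polynomial relation between $u$ and $z$ vanishes at these $d$ points.

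For each total degree between $d-1$ and $2n-1-d$, select $d$ monomials $z^iu^j$ with $i,j<n$ and consecutive exponents $i$. A nontrivial combination of the selected monomials has a leading form equal to a monomial times a nonzero binary form of degree $d-1$. Such a form cannot vanish at all $d$ points. Hence $\dim\mathcal P_{n,n}\ge d(2n-2d+1)$.

For $K=3$, the relations are the multiples of one polynomial of total degree $d$, which has degree $d$ in each of $u$ and $z$. A multiple involves only the monomials spanning $\mathcal P_{n,n}$ exactly when its cofactor has degree at most $n-d$ in each variable. So $\dim\mathcal P_{n,n}$ equals the stated number. The upper bound takes the same value, because $\dim\mathcal H_j=\binom{j+2}2-\binom{\max(j-d+2,0)}2$. ∎

For second-order systems $d=2$, and $c(n)=4n-1$ is the usual count for rational functions of type $(2n-2,2n)$. For $n\ge2$ it exceeds the number $3n$ described as maximal in [17, Section 3.6.2].

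### 3.5 Matching Arbitrary Values

Theorem 3.2 pays for arbitrary values by doubling the order. For SISO data at simple points $s_1,\dots,s_N$, which we assume throughout this subsection, we can be more precise in two cases.

#### 3.5.1 The Case $K=3$

The following lemma is a version of Dixon's classical construction [7]; see also [4]. We include a proof because it supplies the matrices.

**Lemma 3.9.** *Let $n\ge2$. Let $P$ and $Q$ be ternary forms of degrees $n-1$ and $n$ with exactly $n(n-1)$ distinct common zeros in $\mathbb P^2$. Then there are an $n\times n$ matrix $A$ of linear forms and a constant vector $c$ with $\det A=Q$ and $c^TA^{-1}e_1=P/Q$.*

*Proof.* The two curves meet transversally by Bézout's theorem. By Max Noether's theorem, every form vanishing at the common zeros lies in the ideal $(P,Q)$, so no nonzero form of degree $n-2$ vanishes there. Hence some subset $\Gamma$ of $n(n-1)/2$ common zeros is unisolvent for forms of degree $n-2$. Choose coordinates with $\xi_3\ne0$ on $\Gamma$. The forms of degree $n-1$ vanishing on $\Gamma$ then have a basis
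$$v_j=\xi_1^{n-j}\xi_2^{j-1}-\xi_3R_j,\qquad j=1,\dots,n .$$
In particular $P=c^Tv$ for some $c$. Setting $\xi_3=0$ shows that the $v_j$ have no common factor.

A form of degree $n$ that vanishes on $\Gamma$ and is divisible by $\xi_3$ equals $\xi_3$ times a linear combination of the $v_j$. Subtract linear multiples of the $v_j$ from $Q$ to make it divisible by $\xi_3$. This gives $Q=\lambda^Tv$ with a vector $\lambda$ of linear forms.

Applying the same observation to $\xi_2v_j-\xi_1v_{j+1}$ gives an $(n-1)\times n$ matrix $M$ of linear forms with $Mv=0$. On $\xi_3=0$ it is bidiagonal with entries $\xi_2$ and $-\xi_1$, so it has full rank. Its vector of signed maximal minors is thus a nonzero rational multiple of $v$. The multiplier is a polynomial because the $v_j$ are coprime, and it is constant by degree. Scale a row of $M$ to make it one. Then $A=\begin{bmatrix}\lambda^T\\M\end{bmatrix}$ satisfies $\det A=Q$ and $Av=Qe_1$. ∎

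**Theorem 3.10.** *Let $K=3$ and $m=p=1$. All values at the simple points $s_1,\dots,s_N$ can be matched at order $n$ if and only if $\Phi(\mathcal H_{n-1})=\mathbb C^N$. If $t=2$, then for almost all points this is equivalent to $N\le n(n+1)/2$.*

*Proof.* If the unit vectors $y=e_i$ are matched, the numerators in (3.8) show that $\Phi(\mathcal H_{n-1})=\mathbb C^N$.

The converse is immediate for $n=1$ and for $y=0$, so we exclude these cases. Put $x_i=h(s_i)\in\mathbb C^3$. After adding further vectors $x_i$ with arbitrary values, we may assume that the $x_i$ are unisolvent for forms of degree $n-1$. Let $P_i$ be the Lagrange basis.

Each $P_i$ is squarefree. Otherwise we could replace one copy of a repeated factor by a power of a linear form vanishing at $x_i$, and obtain a nonzero form of degree $n-1$ vanishing at all $x_j$. Being squarefree is a Zariski open condition. Hence there is a squarefree form $P=\sum_{y_i\ne0}c_iP_i$ with all $c_i\ne0$.

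Put $q_i=c_i/y_i$ if $y_i\neq0$, and $q_i=1$ otherwise. Consider the linear system of forms $Q$ of degree $n$ for which $(Q(x_i))_i$ is a multiple of $(q_i)_i$. It contains $\sum_iq_i\lambda_iP_i$, where the $\lambda_i$ are linear forms with $\lambda_i(x_i)=1$. It also contains every $\lambda P_i$ with $\lambda$ linear and $\lambda(x_i)=0$. The $P_i$ have no common zero, so the system has no base points.

By Bertini's theorem, a general member $Q$ meets the reduced curve $P=0$ in $n(n-1)$ distinct points. Scale it so that $Q(x_i)=q_i$. Lemma 3.9 then gives a matching realization with $\mathcal K(s)=A(h(s))$. The last assertion follows from $\dim\mathcal H_{n-1}=n(n+1)/2$ for $t=2$. ∎

#### 3.5.2 The Case $t\ge3$

With a third independent ratio, arbitrary values cost almost nothing. Let $\mathcal M$ be the space of matrix functions $\sum_kh_kM_k$ with $M_k\in\mathbb C^{q\times q}$. Let $Y\subseteq\mathcal H_q$ be the Zariski closure of $\det\mathcal M$, which is an irreducible cone. For $\overline X=\mathbb P^{K-1}$ the following count is known from Dickson [6] and Reichstein and Vistoli [15]. We need it for every $\overline X$ of dimension at least three.

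**Lemma 3.11.** *If $t\ge3$ and $q\ge1$, then $\dim Y=\kappa q^2+2$.*

*Proof.* For general $M\in\mathcal M$, factor out $M_1$. A similarity then makes the second coefficient diagonal and the $q-1$ off-diagonal entries in the first row of the third coefficient equal to one. Counting $\det M_1$ as one parameter, we get $\dim Y\le1+q+\kappa q^2-(q-1)=\kappa q^2+2$.

For the lower bound, use Lemma 3.3 with $\delta=3$ and write $w=u_4$. With $J$ now of size $q$, let
$$T_\varepsilon=\operatorname{diag}(w-1,\dots,w-q)-\varepsilon uJ-\varepsilon zJ^T .$$
Up to the factor $g_1^q$, the image of the differential of $\det$ at $g_1T_\varepsilon$ is spanned by the products of $\mathcal E$ with the entries of $\operatorname{adj}T_\varepsilon$. The cofactor formula for tridiagonal matrices gives, for $i\ge j$,
$$\lim_{\varepsilon\to0}\varepsilon^{j-i}(\operatorname{adj}T_\varepsilon)_{ij}=u^{i-j}\prod_{k<j}(w-k)\prod_{k>i}(w-k).$$
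The same holds for the entry $(j,i)$ with $z$ in place of $u$. For fixed $i-j$, the polynomials in $w$ are linearly independent, as evaluation at $w=1,2,\dots$ shows. They thus form a basis of the polynomials of degree at most $q-1-(i-j)$.

The limits therefore span $\mathcal A_{q-1}$, where
$$\mathcal A_l=\operatorname{span}\{u^iw^j,\ z^iw^j:\ i+j\le l\},\qquad\dim\mathcal A_l=(l+1)^2 .$$
Their products with $\mathcal E$ span
$$\mathcal A_q\oplus uz\,\mathcal A_{q-2}\oplus\bigoplus_{k\ge5}u_k\mathcal A_{q-1},$$
and this sum is direct by Lemma 3.3. Its dimension is $(q+1)^2+(q-1)^2+(K-4)q^2=\kappa q^2+2$. The differential has at least this rank for small $\varepsilon\ne0$. ∎

**Theorem 3.12.** *Let $t\ge3$, $m=p=1$, and $n\ge2$. For almost all simple points, all values can be matched at order $n$ if $N\le\kappa(n-1)^2+1$, and some values cannot if $N\ge\kappa(n-1)^2+3$. In particular, order $n_*+2$ suffices for all values at almost all points.*

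*Proof.* Let $q=n-1$ and $\mathcal M^\circ=\{M\in\mathcal M:\det M\not\equiv0\}$. Consider a variety that parametrizes nonzero functions $f\in\mathcal H_q$. For all but countably many $s$, the equation $f(s)=0$ holds identically on none of its components. By Fubini's theorem, vanishing at $j$ points therefore lowers the dimension by at least $j$, for almost all choices of the points. We use this repeatedly.

Suppose first that $y=e_N$ is matched. Transform the realization so that $B=C^T=e_1$. Its numerator is then a nonzero member of $\det\mathcal M$ that vanishes at $N-1$ points. Since $\dim\mathbb PY=\kappa q^2+1$, this is impossible for almost all points if $N\ge\kappa q^2+3$.

For the positive statement we may add points and assume $N=\kappa q^2+1=\dim\mathbb PY$. The $N$ hyperplanes $f(s_i)=0$ have a common point in $\mathbb PY$. For almost all $s_i$ they have none in the closure of $\mathbb PY\setminus\mathbb P(\det\mathcal M)$, which has smaller dimension. Hence
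$$Z=\{M\in\mathcal M^\circ:\det M(s_i)=0\text{ for all }i\}$$
is nonempty. For almost all points, each of its components has codimension exactly $N$ in $\mathcal M$.

The condition $\operatorname{rank}M(s_i)\le q-2$ has codimension four, or is impossible if $q=1$. Together with the other $N-1$ equations it has codimension at least $N+3$ in $\mathcal M^\circ$, again for almost all points. Thus some $M_0\in Z$ has $\operatorname{adj}M_0(s_i)\ne0$ for every $i$.

Choose constant vectors $b,c$ with $c^T\operatorname{adj}(M_0(s_i))\,b\ne0$ for all $i$, and choose $g\in\operatorname{span}\{h_k\}$ with $g(s_i)\ne0$ for all $i$. For $M$ near $M_0$, put
$$\mathcal K=\begin{bmatrix}0&gc^T\\gb&M\end{bmatrix},\qquad B=C^T=e_1 .$$
Then $\det\mathcal K=-g^2c^T\operatorname{adj}(M)\,b$ is nonzero at the points, and $\widetilde H=\det M/\det\mathcal K$.

Near $M_0$, the holomorphic map $M\mapsto\Phi(\widetilde H)$ has zero set $Z$. Its restriction to a general $N$-dimensional affine subspace through $M_0$ therefore has an isolated zero. A holomorphic map between spaces of equal dimension is open near an isolated zero [11, Section 5.2]. Hence all sufficiently small $y$ are matched, and scaling $C$ gives all $y$.

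The final assertion follows from $N\le\kappa n_*^2+2n_*\le\kappa(n_*+1)^2+1$. ∎

### 3.6 An Algorithm

Theorem 3.2(i) is an existence statement. For scalar data with $K=3$, a realization of minimal order can also be computed.

**Proposition 3.13.** *Let $K=3$, $m=p=1$, and $n\ge2$. Suppose that (3.1) holds for $N=n^2+2n$ simple points. For generic $y$, the linear system*
$$P(h(s_i))=y_i\,Q(h(s_i)),\qquad i=1,\dots,N, \tag{3.9}$$
*for ternary forms of degrees $n-1$ and $n$ has a nonzero solution that is unique up to scaling. It satisfies the hypothesis of Lemma 3.9, and $Q(h(s_i))\ne0$ for all $i$.*

*Proof.* Up to scaling, the pairs $(P,Q)$ form $\mathbb P^N$. On the open set where all $Q(h(s_i))\ne0$, consider the map sending a pair to the values of $P/Q$. It is dominant by Theorem 3.2(i) and (3.8), so its generic fibers are finite and nonempty. Each fiber is open in the projective solution space of (3.9), which must then be a single point. The pairs violating the hypothesis of Lemma 3.9 lie in a set of dimension less than $N$, and generic $y$ avoids its image. ∎

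**Algorithm 1 (Structured realization of small order).**

*Input:* functions $h_k$, data (2.2), and a basis $g_k$ for which (3.1) holds for some $n$.

1. Find the smallest $n\ge\max(n_*,m,p)$ that satisfies the rank condition (3.1).
2. If the hypotheses of Proposition 3.13 hold, solve (3.9). If the solution has the properties stated there, return the realization of order $n$ from Lemma 3.9.
3. Otherwise solve $\Phi(g_1^{-1}W\Lambda V)=y$ and return the realization (3.2) of order $2n$.

**Remark 3.14.** Complex matrices cannot always be avoided at order $n_*$. Take real functions $h_k$, $n=2$, and eight real points in Proposition 3.13. The real pairs $(P,Q)$ with $Q$ positive definite are Zariski dense, so their values contain an open subset of $\mathbb R^8$. For generic values in this set, every realization of order two has $\det(\sum\xi_kA_k)$ equal to a nonzero multiple of $Q$. But if the $A_k$ are real, the first column of $\sum\xi_kA_k$ vanishes for some nonzero $\xi\in\mathbb R^3$. ◇

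## 4 Examples

The following examples include explicit admissible points. They concern exact interpolation, and we make no claim about conditioning or about the error between the points.

**Example 4.1 (Example 1.1 continued).** For a state delay, take $g=(1,s,\mathrm e^{-\tau s})$ and $m=p=1$. Then
$$\mathcal T_n=\operatorname{span}\{s^j\mathrm e^{-i\tau s}:\ 0\le i,j\le n,\ (i,j)\ne(n,n)\}.$$
A nonzero real member has at most $n^2+2n-1$ real zeros, counted with multiplicity [14, Part V, Problem 75]. Thus (3.1) holds for *every* choice of real points and multiplicities with $N\le n^2+2n$. In particular, order $n$ matches $n^2+2n$ generic moments at any real point.

Now take equally spaced points $s_j=s_0+j\omega$, and suppose that $\varrho=\mathrm e^{-\tau\omega}$ is not a root of unity. The sequences $j\mapsto F(s_j)$ with $F\in\mathcal T_n$ are exactly the solutions of the linear recurrence with characteristic polynomial
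$$(x-\varrho^n)^n\prod_{i=0}^{n-1}(x-\varrho^i)^{n+1}.$$
Their first $n^2+2n$ terms are arbitrary, so (3.1) holds for $N\le n^2+2n$. The same argument with $\prod_{i<n}(x-\varrho^i)^{n-i}$ shows that $\Phi(\mathcal H_{n-1})=\mathbb C^N$ exactly when $N\le n(n+1)/2$.

In Example 1.1 we have $\varrho=\mathrm e^{-\imath/10}$ and $120=10^2+2\cdot10=15\cdot16/2$. The orders 10, 15, and 20 now follow from Proposition 3.1, Theorems 3.2 and 3.10, and Remark 3.7. ○

**Example 4.2.** For the same structure, take $g=(s+\gamma,1,\mathrm e^{-\tau s})$ with $\gamma>0$. Here $u$ and $z$ are algebraically independent, so the proof of Theorem 3.5 applies to this basis. In (3.2) the coefficient of $s$ is unit upper triangular, and $\det\mathcal K=(s+\gamma)^{2n}$. The model is therefore a retarded delay equation whose only characteristic root is $-\gamma$. At almost all points, arbitrary SISO values thus have an exponentially stable interpolant of order $2\lceil\sqrt{N+1}\,\rceil-2$. ○

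**Example 4.3.** The acoustic duct model in [17] has the structure $1,\mathrm e^{-\tau_1s},\mathrm e^{-\tau_2s}$. If $\tau_1/\tau_2$ is irrational, then $t=2$, and order $n$ matches generic values at almost all sets of $n^2+2n$ points. The numerical example in [17] has $\tau_2=3\tau_1$. Then $\overline X$ is a cubic curve, and Proposition 3.8 gives the exact number $6n-4$ for $n\ge2$. In both cases the construction in [17] uses $3n$ points. ○

## 5 Conclusion

For structures with two algebraically independent ratios, the number of generic conditions that a complex realization can match grows quadratically with its order. At almost all points and directions, the count $(K-2)n^2+(m+p)n$ is exact for SISO data and for large two-sided data sets with simple points. Otherwise it determines the minimal order up to a constant depending on $m$, $p$, and the multiplicities. Arbitrary values are matched by one linear solve at twice the resulting order bound.

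We have not classified the exceptional tangential formats. We also leave open the exact order for arbitrary values when $t=2$ and $K\ge4$, and the minimal order over the real numbers.
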